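# Orientation Alignment without Communication from Summed Directions and Small Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes that align the frames of agents in 3-dimensional space from inter-agent directions rely on the exchange of measurements. This work shows that no exchange is needed if the agents may make arbitrarily small translations. Each agent measures one vector in its own frame: a sum, with unknown nonnegative weights, of the unit vectors toward the agents it sees. It tracks its own commanded motion exactly, and the agents' timers have equal rates but unknown offsets. We give a law that aligns the agents from all initial orientations on every uniformly jointly rooted directed graph, either with a leader at the root or, almost surely, without a leader. The error is at most $t^{-1/2+o(1)}$. The agents may be carried along unknown paths whose mutual distances are bounded above and below, and the measurements may contain any bounded noise. The paths, graph and noise must be fixed in advance, and the result then holds for almost every choice of four design frequencies. On fixed graphs, both a root and translations are necessary. When there is no unknown motion, an extension of the law almost surely steers point agents to any prescribed formation, with no rigidity condition. If the graph is also fixed and undirected and there is no noise, linear oscillators give exponential alignment for almost all small initial controller states.

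## I. Introduction

Many coordination laws for multi-agent systems presuppose that the agents agree on the directions of the coordinate axes. Without a compass, this agreement has to be derived from what the agents observe of one another. Directions are attractive for this purpose because a camera provides them.

In the plane, two agents obtain their relative orientation by exchanging the bearings they measure to each other [2]. In space, such an exchange leaves the rotation about the line of sight undetermined, and third agents or landmarks are used to fix it [3], [4]. Tran, Ahn and Kim [1] turned this idea into an almost globally convergent alignment law. Their network is fixed and acyclic, sensing is reciprocal, and every agent after the first two has two identified neighbors that transmit their measurements to it. The recent pose observer [5] allows one-way sensing, but it requires communication and angle rigidity, and its convergence is local. Almost global synchronization on general graphs is possible when agents measure relative orientations and exchange auxiliary variables [6], [7]. Bearing-only formation laws typically assume a common frame or relative orientation measurements [8], [9], [13].

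Less is known about agents that do not communicate. Headings can be aligned by vision when bearings are supplemented with optical flow and time to collision [10]. Planar agents that follow prescribed motions can localize their neighbors from bearings, which has been used for a formation of three agents [11]. Planar robots that observe one another's positions can encode messages in their movements [12]. These methods observe each neighbor separately.

The motivation given in [1] is a flock or school whose followers only sense directions to their neighbors. Such animals do not report their measurements, and an animal that is watched need not look back. This work asks whether alignment is possible under those conditions, and on which graphs. We also withhold the individual directions and give each agent only their weighted sum.

The contributions are the following. First, alignment is achieved on every uniformly jointly rooted directed graph, by translations that are as small as desired and tend to zero (Theorem 1). The law uses no messages, labels, landmarks or knowledge of the network. It needs exact integration of each agent's own inputs and timers of equal rate. For almost every choice of its frequencies, it tolerates bounded noise and unknown motion with bounded, separated distances, provided these do not react to the law. Second, on fixed graphs neither the root nor the translations can be dispensed with (Theorem 2). Third, in the absence of unknown motion, the same graph condition allows any formation to be reached almost surely (Theorem 3). This addresses the formation problem raised in the conclusion of [1], for point agents and without collision avoidance in transit. Finally, fixed undirected networks without noise or unknown motion admit a simple law with exponential convergence (Theorem 4). To our knowledge, these are the first alignment results for this sensor without communication.

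Several ingredients come from earlier work. Motion serves as a signal in [11], [12] and replaces rigidity in [13]. A sum of directions is the gradient of a convex function, as used in [9]. The correlation inequality that we derive from this fact is the one underlying polar factorization [14]. Rejecting arbitrary noise by an independent excitation is the principle of [15]. Theorem 4 draws on oscillator synchronization under matrix weights [16] and on the auxiliary vectors of [6], [7].

Section II formulates the problem, and Section III solves it. Section IV treats formation control, Section V treats fixed undirected networks, and Section VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* The Euclidean and Frobenius norms are written $|\cdot|$. For $r\neq0$ in $\mathbb R^3$, let $b(r)=r/|r|$ and $P_r=I_3-b(r)b(r)^\top$, so that $Db(r)=P_r/|r|$. We set $b(0)=0$. The mean of a function on the torus $\mathbb T^4=(\mathbb R/2\pi\mathbb Z)^4$ is $\langle f\rangle$, and $\|f\|_2=\langle|f|^2\rangle^{1/2}$. The time average over an interval $I$ is $\operatorname{avg}_I$.

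The manifold $\mathcal M=SO(3)\times\mathbb T^4$ carries its geodesic distance $\operatorname{dist}$. For a function on $\mathcal M$, $\|\cdot\|_L$ is its supremum norm plus its Lipschitz constant. The letters $\kappa$ and $C$ denote positive constants that may change from line to line.

### A. Graph Theory

The agents form the set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The weight $a_{ij}(t)\in[0,1]$ describes how strongly agent $i$ sees agent $j$ at time $t$. A *root* of a directed graph is a vertex that can be reached from every vertex. Given $T,\alpha>0$, let $\mathcal G_t$ contain the edge $(i,j)$ when $\int_t^{t+T}a_{ij}\ge\alpha$.

**Definition 1.** The network is *uniformly jointly rooted* if, for some $T$ and $\alpha$, every $\mathcal G_t$ has a root. It is *uniformly jointly rooted at agent 1* if this root can always be taken to be agent 1.

Examples are connected undirected graphs, the leader-follower graphs of [1], and chains in which each agent sees only its predecessor.

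### B. Problem Formulation

Agent $i$ has position $p_i$ and orientation $R_i\in SO(3)$, with
$$
p_i=c_i(t)+u_i,\qquad \dot u_i=R_iv_i^i,\qquad \dot R_i=R_i(\omega_i^i)^\wedge. \tag{1}
$$
Here $v_i^i$ and $\omega_i^i$ are body-frame inputs, $\omega^\wedge x=\omega\times x$, and $c_i$ is a *nominal path* that the law neither knows nor controls. The agent measures only $y_i^i=R_i^\top y_i$, where
$$
y_i=\sum_{j\ne i}a_{ij}(t)\,b(p_j-p_i)+w_i(t) \tag{2}
$$
and $w_i$ is noise.

**Assumption 1.** Agent $i$ is switched on at an unknown time $\tau_i\ge0$, before which $u_i=0$ and its inputs vanish. Its timer reads $t-\tau_i$. All agents use the same unit of length, and each integrates its own inputs exactly.

Thus agent $i$ can express $R_i$, $u_i$ and $y_i$ in its own initial frame. We write the laws in the global frame and global time. Each agent implements them by the same formulas in its initial frame and on its timer.

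**Assumption 2.** The signals $a_{ij}$, $c_i$ and $w_i$ are measurable functions of time, specified in the global frame. They do not depend on the law, its parameters or its random choices. Each $w_i$ is bounded, and $0<d\le|c_i-c_j|\le D$ for all $i\ne j$ and all $t$.

The noise need not be small or have zero mean. The laws of Sections III and IV do not use $n$, $d$, $D$, $T$, $\alpha$ or the noise bound.

**Problem 1.** Under Assumptions 1 and 2, choose the inputs of each agent from its own measurements so that all $R_i$ converge to one rotation, while every $u_i$ stays small and tends to zero.

## III. Orientation Alignment

An agent displays a frame by tracing a small pattern in it. An observer adopts the frame whose pattern correlates best with its measurement. We first show that this recovers the displayed frame exactly, however many neighbors display it.

### A. Error Function

Define a smooth map $\Gamma:\mathbb T^4\to\mathbb R^4$ by
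$$
\Gamma(\phi)=\tfrac13\exp\!\Big(-\frac1{9-|\phi|^2}\Big)\phi\qquad\text{for }|\phi|<3,
$$
and by $\Gamma=0$ on the rest of $[-\pi,\pi]^4$. Then $|\Gamma|\le1$, and the distribution of $\Gamma$ under the uniform measure is $O(4)$-invariant. In particular $\langle\Gamma\rangle=0$. Write $\Gamma=(\gamma,\beta)\in\mathbb R^3\times\mathbb R$. For $g=(Q,\chi)\in\mathcal M$, let
$$
\gamma_g(\phi)=Q\gamma(\phi+\chi).
$$
All the maps $\pm\gamma_g$ have the same distribution.

Suppose that a neighbor at relative position $r$ traces $\gamma_g$ with amplitude $\rho$. Its correlation with a trial pattern $\gamma_{g'}$, and the associated error function, are
$$
F_r(g,g')=\big\langle b(r+\rho\gamma_g)\cdot\gamma_{g'}\big\rangle,\qquad
\Phi_r(g,g')=F_r(g,g)-F_r(g,g').
$$

**Lemma 1.** There are absolute constants $\epsilon_0,\kappa,C>0$ such that the following hold whenever $0<\rho\le\epsilon_0|r|$ and $g,g'\in\mathcal M$:

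(i) $\Phi_r(g,g')\ge\kappa\,\rho|r|^{-1}\operatorname{dist}(g,g')^2$.

(ii) $F_r(g,g)\ge\kappa\rho|r|^{-1}$ and $|F_r(g,g')|\le C\rho|r|^{-1}$.

(iii) $\|F_r(g,\cdot)-F_r(g',\cdot)\|_L\le C\rho|r|^{-1}\operatorname{dist}(g,g')$.

*Proof.* See Appendix A. ∎

The minimizer $g'=g$ does not depend on $r$. It is therefore preserved by sums over neighbors and averages over time.

### B. Orientation Alignment Law

The design parameters are an amplitude $\delta\in(0,1/2]$ and a frequency vector $\nu\in\mathbb R^4$. Each agent divides the time on its timer into *epochs* $h=1,2,\dots$. Epoch $h$ consists of $h$ *slots* of length $2^h$ and uses the amplitude $\rho=\delta h^{-5}$.

Agent $i$ stores $g_i=(Q_i,\chi_i)\in\mathcal M$. The initial value is $(R_i(0),-\nu\tau_i)$, which is $(I_3,0)$ in its own coordinates. It obeys four rules.

1. At the start of an epoch, it decides whether it is a *source*. In the leader version, agent 1 is always the only source. In the leaderless version, each agent is a source with probability $h^{-2/3}$, independently of everything else. Sources begin the epoch *active*, and all other agents begin it inactive.

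2. An active agent follows $u_i(t)=\rho\gamma_{g_i}(\nu t)$, and an inactive agent keeps $u_i=0$. The displacement is faded in and out by a smooth factor in $[0,1]$ during the first and last time units of each slot.

3. At the end of a slot, an inactive agent forms the average over that slot
$$
J_i(g)=\operatorname{avg}\big[y_i(t)\cdot\gamma_g(\nu t)\big]. \tag{3}
$$
If $\max_gJ_i(g)\ge h^{-20}$, it replaces $g_i$ by a maximizer and is active for the rest of the epoch.

4. During the first time unit of each slot, it turns smoothly to $R_i=Q_i$ along a shortest geodesic.

Ties are broken by any fixed measurable rule. The motion of an agent during a slot is determined at the start of that slot, so the closed loop is well defined. Its inputs are bounded.

### C. Stability Analysis

We write $\varepsilon_h$ for any bound of the form $2^{-h/2+o(h)}$ that is uniform over the agents and the slots of epoch $h$. This form is preserved by multiplication by powers of $h$, by summation over all later epochs, and by shifting $h$ by $o(h)$. In the analysis, a slot $I$ means the interval that the slot occupies for a timer with zero offset.

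**Lemma 2.** Let $f_h(t,\xi,\phi)$ be measurable in $t$ and smooth in $(\xi,\phi)\in\mathbb R^N\times\mathbb T^4$. Suppose that its partial derivatives in $(\xi,\phi)$ of each order $m\ge0$ are bounded by $C_mh^{C_m}$ for $|\xi|\le h^3+1$, uniformly in $t$ and $\phi$. Then, for almost every $\nu$, every slot $I$ of epoch $h$ satisfies
$$
\sup_{|\xi|\le h^3}\Big|\operatorname{avg}_I\big[f_h(t,\xi,\nu t)-\langle f_h(t,\xi,\cdot)\rangle\big]\Big|\le\varepsilon_h.
$$

*Proof.* See Appendix B. ∎

Let $b_h(r)=\tilde b(h^3r)$, where $\tilde b$ is a fixed smooth map that equals $b$ outside the unit ball. We apply Lemma 2 to the functions
$$
a_{ij}(t)\,b_h\big(c_j(t)-c_i(t)+r+B\Gamma(\phi+\chi)\big)\Gamma(\phi+\chi')^\top,
\qquad w_i(t)\Gamma(\phi+\chi')^\top, \tag{4}
$$
and to their first derivatives in $\chi'$. Here $\xi=(r,B,\chi,\chi')$ and $B\in\mathbb R^{3\times4}$. Call $\nu$ *nonresonant* if the conclusion holds for all these functions.

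Almost every $\nu$ is nonresonant, and this property depends only on the signals $a_{ij}$, $c_i$ and $w_i$. Because the estimate is uniform in $\xi$, we may substitute stored values for $\xi$, even though they depend on $\nu$.

Next, fill a slot $I$ of length $2^h\ge T$ with $\lfloor2^h/T\rfloor$ consecutive intervals $[t,t+T]$. An agent is a *root of the slot* if it is a root of at least a fraction $1/n$ of the corresponding graphs $\mathcal G_t$. In a uniformly jointly rooted network, every such slot has a root. If $\mathcal A\ne\mathcal V$ contains a root of the slot, then at least $2^h/(2nT)$ of these graphs have an edge entering $\mathcal A$. Hence
$$
\sum_{j\in\mathcal A}\operatorname{avg}_Ia_{ij}\ge\frac{\alpha}{2n^2T}\qquad\text{for some }i\notin\mathcal A. \tag{5}
$$

For use in Section IV, we allow agent $i$ to carry out rule 2 about a *post* $q_i$, which differs from $c_i$ by a vector that is constant during the epoch. We require that $r_{ij}=q_j-q_i$ satisfy
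$$
h^{-2}\le|r_{ij}|\le Ch\qquad(i\ne j) \tag{6}
$$
for all large $h$. In this section $q_i=c_i$, and (6) follows from Assumption 2.

**Lemma 3.** Suppose that Assumptions 1 and 2 and condition (6) hold, and that $\nu$ is nonresonant. For all large $h$, whatever the values stored at the start of epoch $h$:

(i) If there is no source, no $g_i$ changes.

(ii) If $s$ is the only source, every agent that becomes active obtains $\operatorname{dist}(g_i,g_s)\le\varepsilon_h$.

(iii) If, in addition, $s$ is a root of at least $n-1$ slots of the epoch, every agent becomes active.

*Proof.* Fix a slot $I$, let $\mathcal A$ be the set of agents active in it, and let $i\notin\mathcal A$. Remove an interval of length $1+\max_j\tau_j$ from each end of $I$. On what remains, all agents are in this slot and no fading takes place. There, $p_j-p_i$ equals $r_{ij}+\rho\gamma_{g_j}(\nu t)$ for $j\in\mathcal A$, and equals $r_{ij}$ otherwise. Since $y_i$ is bounded, the end effects change (3) by $O(2^{-h})$ in the norm $\|\cdot\|_L$.

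By (6), $b=b_h$ at these relative positions, so the estimates for (4) apply. The noise and the inactive neighbors have zero phase mean because $\langle\Gamma\rangle=0$. Therefore
$$
\Big\|J_i-\sum_{j\in\mathcal A}\operatorname{avg}_I\big[a_{ij}F_{r_{ij}}(g_j,\cdot)\big]\Big\|_L\le\varepsilon_h. \tag{7}
$$
If $\mathcal A$ is empty, the threshold is not reached. This proves (i).

For (ii), suppose that $\operatorname{dist}(g_j,g_s)\le\varepsilon_h$ for all $j\in\mathcal A$, as is true in the first slot. Put
$$
J_i^*=\sum_{j\in\mathcal A}\operatorname{avg}_I\big[a_{ij}F_{r_{ij}}(g_s,\cdot)\big],\qquad
\lambda_i=\rho\sum_{j\in\mathcal A}\operatorname{avg}_I\frac{a_{ij}}{|r_{ij}|}.
$$
Lemma 1 applies because $\rho/|r_{ij}|\le h^{-3}$. Its part (iii) and (7) give $\|J_i-J_i^*\|_L\le\varepsilon_h$. If agent $i$ reaches the threshold, then $\lambda_i\ge\kappa h^{-20}$ by Lemma 1(ii). A maximizer $\hat g$ satisfies $J_i(\hat g)\ge J_i(g_s)$, so Lemma 1(i) gives
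$$
\kappa\lambda_i\operatorname{dist}(\hat g,g_s)^2\le J_i^*(g_s)-J_i^*(\hat g)\le\varepsilon_h\operatorname{dist}(\hat g,g_s).
$$
Thus $\operatorname{dist}(\hat g,g_s)\le Ch^{20}\varepsilon_h$, which is again of the form $\varepsilon_h$. The set $\mathcal A$ grows at most $n-1$ times, so the bound is enlarged at most $n-1$ times. This proves (ii).

Finally, suppose that $s$ is a root of the slot and $\mathcal A\ne\mathcal V$. By (5) and (6), some inactive agent has $\lambda_i\ge\kappa h^{-6}$. For this agent, $J_i(g_s)\ge\kappa h^{-6}-\varepsilon_h>h^{-20}$, so $\mathcal A$ grows. This proves (iii). ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For almost every $\nu\in\mathbb R^4$, the following statements hold for all initial orientations, all switch-on times and all $\delta\in(0,1/2]$.

(i) If the network is uniformly jointly rooted at agent 1, the leader version gives
$$
|R_i(t)-R_1(0)|\le t^{-1/2+o(1)}\qquad\text{for all }i.
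$$

(ii) If the network is uniformly jointly rooted, then under the leaderless version there is almost surely a rotation $Q$ such that
$$
|R_i(t)-Q|\le t^{-1/2+o(1)}\qquad\text{for all }i.
$$

In both cases $|u_i(t)|\le\delta$ for all $t$, and $u_i(t)\to0$. In particular, no collision occurs if $2\delta<d$.

*Proof.* The claims about $u_i$ follow from rule 2. Let $\nu$ be nonresonant. Call an epoch *complete* if it has exactly one source and this source is a root of at least $n-1$ of its slots. In case (i), all late epochs are complete.

In case (ii), epoch $h$ has two or more sources with probability at most $n^2h^{-4/3}$. By the Borel–Cantelli lemma, almost surely this happens only finitely often. For large $h$, some agent, determined by the weights alone, is a root of at least $n$ slots of the epoch. It is the only source with probability at least $h^{-2/3}/2$. By independence, the probability that no epoch in $(h-h^{3/4},h)$ is complete is at most $\exp(-\kappa h^{1/12})$. These probabilities are summable. Almost surely, therefore, every late interval of this form contains a complete epoch.

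Let $h'$ be a late complete epoch, and let $g'$ be the value stored by its source. At the end of that epoch, all stored values are within $\varepsilon_{h'}$ of $g'$. In a later epoch $k$, Lemma 3 places each new value within $\varepsilon_k$ of a value stored at the start of that epoch. All later values are thus within $\sum_{k\ge h'}\varepsilon_k$ of $g'$.

Since $h'$ can be arbitrarily large, the $g_i$ converge to a common limit $g=(Q,\chi)$. Taking $h'\in(h-h^{3/4},h)$ gives
$$
\operatorname{dist}(g_i,g)\le\varepsilon_h\qquad\text{throughout epoch }h. \tag{8}
$$
In case (i), $g_1$ never changes, so $Q=R_1(0)$. By rule 4, $|R_i-Q|\le\varepsilon_h$ as well. The rate follows because $t=2^{h+o(h)}$ during epoch $h$. ∎

**Remark 1.** The restriction to almost every $\nu$ cannot be removed. For any deterministic law, consider the motion that results when all measurements are zero. The bounded noise $w_i=-\sum_ja_{ij}b(p_j-p_i)$, evaluated along that motion, makes all measurements zero.

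### D. Necessary Conditions

In this subsection, a *law* is any causal rule that computes each agent's inputs from its timer and its measurements and gives unique closed-loop trajectories. It may differ between agents and may use private or shared random choices.

**Theorem 2.** Let the weights and nominal positions be constant, and let $w_i=0$. In each of the following cases, no law achieves $R_i-R_j\to0$ for all $i,j$, almost surely, from all initial poses with distinct positions:

(i) The graph has no root.

(ii) Agent 1 keeps its orientation and is not a root.

(iii) The agents do not translate.

*Proof.* In case (i), the graph has two disjoint nonempty vertex sets with no outgoing edges. Apply a rigid motion with rotation $S\ne I_3$ to the initial poses in one set, keeping all positions distinct, and use the same random choices. The body-frame measurements in both sets are unchanged. The orientation trajectories are therefore multiplied by $S$ in one set and unchanged in the other. The two runs cannot both align. In case (ii), apply the same argument to the set of agents that cannot reach agent 1.

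In case (iii), $y_2$ is constant. Choose a rotation $S\ne I_3$ with $Sy_2=y_2$, and replace $R_2(0)$ by $SR_2(0)$. This changes no measurement. It replaces $R_2(t)$ by $SR_2(t)$ and leaves the other orientations unchanged, so again the two runs cannot both align. ∎

Theorems 1 and 2 show that a fixed graph admits alignment without communication if and only if it has a root.

## IV. Formation Control

Now let the $c_i$ be constant, and give each agent its own target coordinates $p_i^*\in\mathbb R^3$. The agents must agree on an origin as well as on axes. An active agent displays its origin by adding a small dilation about that point to its pattern. The following identity lets an observer decode it.

**Lemma 4.** Let $A=[\,Q\ \ x\,]\in\mathbb R^{3\times4}$ with $Q\in SO(3)$, and let $0<\rho|A|\le|r|/2$. Then
$$
\big\langle b(r+\rho A\Gamma)\,\Gamma^\top\big\rangle=KA,
$$
where $K$ is symmetric and $K\succeq\kappa\rho^3|r|^{-3}I_3$ for an absolute constant $\kappa>0$.

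*Proof.* See Appendix C. ∎

### A. Formation Control Law

Agent $i$ stores a post $q_i$ and an origin $o_i$, both initially equal to its starting point $c_i$. At the start of epoch $h$, it moves $q_i$ toward $o_i+Q_ip_i^*$ by distance 2, or all the way if that point is closer. It then adds to $q_i$ an independent random vector, uniform in the ball of radius $1/h$. It travels smoothly along a straight line to the new post during the first time unit.

In odd epochs, the agents apply rules 1–4 about their posts. In even epochs, the $g_i$ are frozen, and rules 2 and 3 are replaced by the following.

2′. An inactive agent stays at its post. An active agent follows, with the same fading as before,
$$
p_i=q_i+\rho\,\frac{\gamma_{g_i}(\nu t)+\beta(\nu t+\chi_i)(q_i-o_i)}{1-\rho\beta(\nu t+\chi_i)}. \tag{9}
$$

3′. At the end of a slot, an inactive agent computes
$$
[\,N_i\ \ m_i\,]=\operatorname{avg}\big[y_i(t)\Gamma(\nu t+\chi_i)^\top\big],\qquad N_i\in\mathbb R^{3\times3}.
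$$
If $\sigma_{\min}(N_i)\ge h^{-20}$ and $|N_i^{-1}m_i|\le h^2$, it sets $o_i=q_i-Q_iN_i^{-1}m_i$ and is active for the rest of the epoch.

The agents are treated as points, and collision avoidance during the transient is not claimed.

### B. Stability Analysis

**Theorem 3.** Suppose that Assumptions 1 and 2 hold with constant $c_i$. Suppose that the network satisfies the graph condition of Theorem 1 for the version used. For almost every $\nu$, and for all initial orientations, switch-on times and targets, there are almost surely $Q\in SO(3)$ and $o\in\mathbb R^3$ such that
$$
R_i(t)\to Q,\qquad p_i(t)\to o+Qp_i^*,\qquad \dot p_i(t)\to0\qquad\text{for all }i.
$$
In the leader version, $Q=R_1(0)$ and $o=c_1$.

*Proof.* Let $\nu$ be nonresonant. A post moves by at most 3 per epoch, which gives the upper bound in (6). For a pair $i\ne j$, consider the agent that starts epoch $h$ later, or either agent if they start together. Its random vector is independent of its own unperturbed post and of the other agent's new post. Hence $|r_{ij}|<h^{-2}$ with probability at most $h^{-3}$. Almost surely, (6) holds for all large $h$.

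The probability estimates in the proof of Theorem 1 remain valid when restricted to the odd epochs or to the even epochs. Applied to the odd epochs, that proof gives (8) and $R_i\to Q$.

Consider a late even epoch. The second test in rule 3′ ensures that $|q_i-o_j|\le2h^2$ for all $i,j$. For an inactive agent $i$ and an active agent $j$, equation (9) gives
$$
\big(1-\rho\beta(\nu t+\chi_j)\big)(p_j-p_i)=r_{ij}+\rho\,[\,Q_j\ \ \ q_i-o_j\,]\,\Gamma(\nu t+\chi_j). \tag{10}
$$
The scalar on the left is positive, so it does not affect the direction. The last term is $O(h^{-3})$, whereas $|r_{ij}|\ge h^{-2}$. We may therefore use the estimates for (4), as in Lemma 3. If there is no source, they give $|N_i|\le\varepsilon_h$, and no origin changes.

Suppose that $s$ is the only source and that $|o_j-o_s|\le\varepsilon_h$ for all active $j$. By (8), replacing $g_i$ and $g_j$ by $g$, and $o_j$ by $o_s$, changes the correlations by at most $\varepsilon_h$. Lemma 4 then yields
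$$
\big|[\,N_i\ \ m_i\,]-K_i[\,Q\ \ \ q_i-o_s\,]\big|\le\varepsilon_h,\qquad
K_i\succeq\kappa h^{-18}\sum_{j\in\mathcal A}\operatorname{avg}_Ia_{ij}\;I_3. \tag{11}
$$
It follows that $|m_i-N_iQ^\top(q_i-o_s)|\le\varepsilon_h$. Whenever the first test in rule 3′ is passed, we thus have
$$
|N_i^{-1}m_i-Q^\top(q_i-o_s)|\le\varepsilon_h. \tag{12}
$$
Hence every new origin satisfies $|o_i-o_s|\le\varepsilon_h$. As before, the bound is enlarged at most $n-1$ times in the epoch.

The errors $\varepsilon_h$ are summable, so the origins remain bounded. Therefore $|q_i-o_s|=O(h)$, and by (12) the first test eventually implies the second. By (5) and (11), some inactive agent passes the first test in every slot of which $s$ is a root, unless all agents are already active. Every late complete even epoch thus activates all agents. The argument of Theorem 1 now shows that all $o_i$ converge to one point $o$.

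The point $o_i+Q_ip_i^*$ converges to $o+Qp_i^*$. If $\ell_h$ is the distance of the post of epoch $h$ from this limit, then $\ell_h\le\max\{\ell_{h-1}-2,0\}+o(1)$. Hence $\ell_h\to0$. The moves between posts, the displacements about the posts, and the corresponding velocities all tend to zero. ∎

## V. Fixed Undirected Networks

The growing epochs above serve to average out unknown signals. When these signals are absent and sensing is reciprocal, the translations can be generated by a linear time-invariant filter.

Agent $i$ has three oscillator states $z_{i0},z_{i1},z_{i2}\in\mathbb C^3$. With $\mathrm i=\sqrt{-1}$ and $\theta_l=2\pi l/5$, let
$$
\dot z_{i0}=2\pi\mathrm i\,z_{i0},\qquad
\dot z_{il}=\mathrm i\theta_lz_{il}+ky_i\quad(l=1,2),\qquad
u_i=\operatorname{Re}(z_{i0}+z_{i1}+z_{i2}). \tag{13}
$$
In this section all agents are running at $t=0$, with the displacements $u_i(0)$ given by (13). Their phases need not agree.

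Once per unit of time, agent $i$ computes
$$
\Delta_{il}=z_{il}(t)-z_{il}(t-1),\qquad \psi_{il}=\operatorname{Re}\Delta_{il}\times\operatorname{Im}\Delta_{il}\qquad(l=1,2).
$$
If $\psi_{i1}\times\psi_{i2}\neq0$, it forms the right-handed Gram–Schmidt frame of $(\psi_{i1},\psi_{i2})$. It turns to this frame along a shortest geodesic during the next unit of time.

**Theorem 4.** Let the weights be constant and symmetric, with a connected graph. Let $w_i=0$, and let the $c_i$ be constant with mutual distances at least $d$. Choose $0<\epsilon\le d/(16\sqrt n)$ and $0<k\le\epsilon/(10n)$. For all initial orientations and almost all initial states with $|z_{il}(0)|<\epsilon$, the $R_i$ converge exponentially to a common rotation. Moreover, $|u_i|\le4\sqrt n\,\epsilon$ at all times, so no collision occurs.

*Proof.* See Appendix D. ∎

## VI. Conclusion

A weighted sum of directions is enough to align frames in space without communication, provided that the agents can move slightly and track their own motion. Uniform joint rootedness suffices, and on fixed graphs a root is necessary. When there is no unknown motion, the same condition allows any formation to be reached.

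The rate in Theorem 1 is asymptotic. Its constants grow with the network, and the schedule has been neither optimized nor tested numerically. Drifting timers and gyroscopes, sensing graphs that depend on the controlled motion, and collision avoidance in Theorem 3 remain to be treated.

## Appendix

### A. Proof of Lemma 1

We first show that every orthogonal projection $P$ of rank two satisfies
$$
\|P(\gamma_g-\gamma_{g'})\|_2\ge\kappa\operatorname{dist}(g,g'), \tag{14}
$$
with $\kappa$ independent of $P$.

The map $g\mapsto P\gamma_g$ is injective. Indeed, the support of $P\gamma_g$ is the closed ball of radius $3<\pi$ about $-\chi$, which determines $\chi$. The function then determines $PQ$. This fixes $Q^\top$ on a plane and hence determines the rotation $Q$.

The map is also an immersion. Suppose that a tangent vector $(Q\Omega,\dot\chi)$, with $\Omega$ skew-symmetric, is in the kernel of its derivative. Then $PQ\Omega\gamma+PQ\,D\gamma\,\dot\chi\equiv0$. The first term is odd in $\phi$ and the second is even, so both vanish. From $PQ\Omega=0$ we get $\operatorname{rank}\Omega\le1$, and hence $\Omega=0$. If $\dot\chi\ne0$, then $PQ\gamma$ is constant along lines in that direction. Every line through the supporting ball meets its boundary, where $\gamma=0$. This would give $PQ\gamma\equiv0$, which is false.

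If (14) failed, there would be a convergent sequence of triples $(P,g,g')$ along which $\|P(\gamma_g-\gamma_{g'})\|_2/\operatorname{dist}(g,g')\to0$. Injectivity forces $g=g'$ in the limit. A subsequence of normalized differences then gives a unit tangent vector in the kernel of the derivative, a contradiction.

Now put $X=r+\rho\gamma_g$ and $X'=r+\rho\gamma_{g'}$, and take $\epsilon_0\le1/2$. These vectors have the same distribution, so $\langle|X|\rangle=\langle|X'|\rangle$. Using $1-\cos\vartheta\ge\frac12\sin^2\vartheta$, we obtain
$$
\begin{aligned}
\rho\,\Phi_r(g,g')&=\langle b(X)\cdot(X-X')\rangle=\langle|X'|-b(X)\cdot X'\rangle\\
&\ge\Big\langle\frac{|P_XX'|^2}{2|X'|}\Big\rangle\ge\frac{\rho^2}{4|r|}\|P_X(\gamma_g-\gamma_{g'})\|_2^2.
\end{aligned} \tag{15}
$$
Pointwise, $|P_X-P_r|\le C\epsilon_0$ and $|\gamma_g-\gamma_{g'}|\le C\operatorname{dist}(g,g')$. For small $\epsilon_0$, (14) and (15) therefore prove (i).

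The same computation with $X'=r-\rho\gamma_g$ gives $2F_r(g,g)\ge\rho|r|^{-1}\|P_X\gamma_g\|_2^2$. Since $\|P_r\gamma_g\|_2$ is a positive absolute constant, the lower bound in (ii) follows for small $\epsilon_0$.

Finally, $b$ has Lipschitz constant at most $2/|r|$ on the ball of radius $|r|/2$ about $r$. Together with $\langle\gamma_{g'}\rangle=0$, this gives the upper bound in (ii). Together with the Lipschitz dependence of $\gamma_g$ on $g$ in the supremum norm, it gives (iii). ∎

### B. Proof of Lemma 2

Let $h\ge2$. Multiply $f_h$ by a smooth cutoff in $\xi$ that equals 1 for $|\xi|\le h^3$, vanishes for $|\xi|\ge h^3+1$, and has derivatives bounded independently of $h$. Extend the product periodically in $\xi$ with period $4h^3$. Expand it in a Fourier series in $(\xi,\phi)$, with coefficients $f_{m\mu}(t)$ indexed by $(m,\mu)\in\mathbb Z^N\times\mathbb Z^4$. Integrating by parts $N+5$ times gives
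$$
\sum_{m,\mu}\sup_t|f_{m\mu}(t)|\le Ch^C.
$$
The terms with $\mu=0$ form the phase mean. For every slot of epoch $h$, the supremum in the lemma is therefore at most
$$
S_h(\nu)=\sum_I\sum_m\sum_{\mu\ne0}\big|\operatorname{avg}_I\big[f_{m\mu}(t)e^{\mathrm i(\mu\cdot\nu)t}\big]\big|,
$$
where $I$ runs over the $h$ slots of the epoch.

For $\mu\ne0$, choose a coordinate $l$ with $\mu_l\ne0$. Plancherel's theorem gives
$$
\int_{\mathbb R}\big|\operatorname{avg}_I\big[f_{m\mu}(t)e^{\mathrm i(\mu\cdot\nu)t}\big]\big|^2d\nu_l\le2\pi\,2^{-h}\sup_t|f_{m\mu}(t)|^2.
$$
By Minkowski's inequality, the $L^2$ norm of $S_h$ on any fixed cube in $\mathbb R^4$ is $O(h^{C+1}2^{-h/2})$. Hence $\sum_h(2^{h/2}h^{-C-2}S_h)^2$ is integrable on every cube and is finite almost everywhere. For almost every $\nu$, it follows that $S_h(\nu)=O(h^{C+2}2^{-h/2})$. ∎

### C. Proof of Lemma 4

The distribution of $\Gamma$ is a mixture of uniform measures on spheres of radii $s\in[0,1]$ in $\mathbb R^4$. For a smooth map $G$, the divergence theorem shows that the mean of $G(z)z^\top$ over the sphere of radius $s$ equals $s^2/4$ times the mean of $DG$ over the enclosed ball.

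Take $G(z)=b(X)$ with $X=r+\rho Az$, so that $DG=\rho|X|^{-1}P_XA$. The identity follows with
$$
K=\rho\int\frac{P_X}{|X|}\,d\mu(z).
$$
Here $\mu$ is a fixed, finite, nonzero, absolutely continuous and $O(4)$-invariant measure on the unit ball.

For $v\in\mathbb R^3$, we have $v^\top P_Xv=|X\times v|^2/|X|^2$ and $|X|\le2|r|$. Also, $\int z\,d\mu=0$ and $\int zz^\top d\mu=\mu_2I_4$ with $\mu_2>0$. Writing $A_l$ for the columns of $A$, we obtain
$$
v^\top Kv\ge\frac{\rho}{8|r|^3}\int|X\times v|^2d\mu
\ge\frac{\mu_2\rho^3}{8|r|^3}\sum_{l=1}^4|A_l\times v|^2
\ge\frac{\mu_2\rho^3}{4|r|^3}|v|^2.
$$
The last step holds because the first three columns are orthonormal. ∎

### D. Proof of Theorem 4

*Step 1: A periodic solution.* Fix $\zeta=(z_{i0}(0))_i$. Consider continuous 1-periodic functions $z=(z_{il})_{i\in\mathcal V,\,l=1,2}$ with $|z_{il}|\le\epsilon$, under the norm $\max_{i,l,t}|z_{il}(t)|$. Define
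$$
(\mathcal Tz)_{il}(t)=\frac{k}{1-e^{\mathrm i\theta_l}}\int_0^1e^{\mathrm i\theta_ls}\,y_i(t-s)\,ds,
$$
where $y_i$ is evaluated at the positions given by (13). All distances are at least $d-6\epsilon\ge d/2$, and $|1-e^{\mathrm i\theta_l}|>1$. Thus $|(\mathcal Tz)_{il}|\le kn\le\epsilon/10$, and $\mathcal T$ has Lipschitz constant at most $8kn/d<1$.

The fixed point $z^*$ is a 1-periodic solution of (13) with $|z^*_{il}|\le\epsilon/10$. It is real analytic in $\zeta$ by the analytic implicit function theorem. Symmetry of the weights gives $\sum_iy_i=0$, and hence $\sum_iz^*_{il}=0$. Let $r^*_{ij}(t)$ and $y_i^*(t)$ be the relative positions and measurements along this solution.

*Step 2: Its directions are not constant.* Fix $i\ne j$. Take $z_{j0}(0)=-\mathrm ix$, where $x$ is real, $x\perp c_j-c_i$ and $|x|=\epsilon/2$. Let the other entries of $\zeta$ be zero. Then $r^*_{ij}(t)$ is within $0.4\epsilon$ of $c_j-c_i+x\sin2\pi t$. At $t=1/4$ and $t=3/4$, its components along $x$ have opposite signs, while its components along $c_j-c_i$ are positive. Hence
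$$
r^*_{ij}(1/4)\times r^*_{ij}(3/4)\ne0. \tag{16}
$$
By analyticity, (16) holds for all pairs and almost every $\zeta$. Fix such a $\zeta$.

*Step 3: Dissipation.* Put
$$
\bar z_l=\frac1n\sum_iz_{il}(0),\qquad \tilde z_{il}=z_{il}-z^*_{il}-\bar z_le^{\mathrm i\theta_lt}.
$$
Then $\sum_i\tilde z_{il}=0$. Moreover, $p_j-p_i=r^*_{ij}+x_{ij}$, where $x_{ij}=\operatorname{Re}\sum_{l=1}^2(\tilde z_{jl}-\tilde z_{il})$. Thus $\tilde z$ obeys the closed 1-periodic system $\dot{\tilde z}_{il}=\mathrm i\theta_l\tilde z_{il}+k(y_i-y_i^*)$, and
$$
\frac12\frac{d}{dt}|\tilde z|^2=-k\sum_{i<j}a_{ij}\,x_{ij}\cdot\big(b(r^*_{ij}+x_{ij})-b(r^*_{ij})\big)\le0. \tag{17}
$$
The sign follows from the identity $(r-r')\cdot(b(r)-b(r'))=\frac12(|r|+|r'|)|b(r)-b(r')|^2$.

Let $\mathcal B$ be the ball $|\tilde z|\le1.1\sqrt{2n}\,\epsilon$ in the zero-sum subspace. It contains $\tilde z(0)$. On $\mathcal B$, all distances are at least $d-2.4\epsilon-2|\tilde z|>d/2$, so (17) is valid and $\mathcal B$ is invariant. Since $|z-z^*|^2=|\tilde z|^2+n\sum_l|\bar z_l|^2$, this quantity is also nonincreasing. Therefore
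$$
|u_i|\le1.2\epsilon+\sqrt2\,|z-z^*|\le1.2\epsilon+2.2\sqrt n\,\epsilon\le4\sqrt n\,\epsilon.
$$

*Step 4: Exponential decay.* Let $\Pi$ map $\tilde z(0)$ to $\tilde z(4)$, and suppose that $|\Pi\tilde z(0)|=|\tilde z(0)|$. By (17), every edge has the same direction as in the periodic solution throughout $[0,4]$. Hence $y_i=y_i^*$ and $\tilde z_{il}(t)=\tilde z_{il}(0)e^{\mathrm i\theta_lt}$, and $x_{ij}\times r^*_{ij}=0$ on every edge.

For $t\in[0,1]$, evaluate the last equation at $t$, $t+1$, $t+2$ and $t+3$. The four numbers $e^{\pm\mathrm i\theta_1},e^{\pm\mathrm i\theta_2}$ are distinct, so the resulting Vandermonde system gives
$$
\big(\tilde z_{jl}(0)-\tilde z_{il}(0)\big)\times r^*_{ij}(t)=0.
$$
By (16), $\tilde z_{jl}(0)=\tilde z_{il}(0)$ on every edge. Connectivity and the zero sum give $\tilde z(0)=0$.

For the system linearized at zero, the right side of (17) becomes $-k\sum_{i<j}a_{ij}|P_{r^*_{ij}}x_{ij}|^2/|r^*_{ij}|$. The same argument shows that $D\Pi(0)$ has operator norm less than 1. The ratio $|\Pi\tilde z|/|\tilde z|$ is thus bounded by a constant less than 1 near zero. By compactness, the same holds on the rest of $\mathcal B$. Hence $\tilde z\to0$ exponentially.

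*Step 5: The common frame.* The periodic solution cancels in $\Delta_{il}$. Therefore $\Delta_{il}-(1-e^{-\mathrm i\theta_l})e^{\mathrm i\theta_lt}\bar z_l\to0$ exponentially. Multiplying a complex vector $z$ by a scalar $\lambda$ multiplies $\operatorname{Re}z\times\operatorname{Im}z$ by $|\lambda|^2$. It follows that
$$
\psi_{il}\to|1-e^{-\mathrm i\theta_l}|^2\operatorname{Re}\bar z_l\times\operatorname{Im}\bar z_l
$$
exponentially. These two limits do not depend on $i$ or on the sampling times, and they are linearly independent for almost every initial state. The Gram–Schmidt map is smooth near such a pair. Hence the computed frames, and with them the $R_i$, converge exponentially to a common rotation. ∎
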